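# Limits of Nash Embedding: Positive Definiteness of Self-Tuning and Symmetrized Adaptive Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Cuts [1] counter density bias with Gaussian kernels of variable width, interpreted as fixed-width kernels after a Nash embedding. The accompanying bound optimizer relies on conditional positive definiteness. We determine when three standard adaptive kernels have this property, for a continuous bandwidth on a connected open subset of $\mathbb R^d$. The self-tuning kernel has it exactly when its width is constant or of the form $a(\|x-x_0\|^2+r^2)$. The arithmetic and geometric symmetrizations of the kernel in [1] have it exactly when the bandwidth matrix is constant. If the bandwidth is not of these forms on some ball in the support of the data, the kernel bound on $N$ independent samples needs a diagonal shift linear in $N$. For the arithmetic symmetrization with scalar width $h\sigma(x)$, this shift is at least
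$$N\exp\big(-(\tfrac12+o(1))(\pi/gh)^{2/3}\big)$$
as $N\to\infty$ and then $h\to0$. Here $g>0$ is the slope of $\sigma$ at a point near which the data density is bounded below. A one-dimensional example attains this rate, including the constant.

## 1. Introduction and Motivation

Tang, Ben Ayed, Marin and Boykov [1] combine kernel K-means with MRF regularization through a linear upper bound on the clustering term. They also show that narrow kernels isolate density modes. Their remedy is a bandwidth that varies with the local density $\rho$. In dimension $d$, the choice $\sigma\propto\rho^{-1/d}$ equalizes the density.

These two ingredients have different needs. The bound is derived for a proper kernel, while the bandwidth is dictated by the data. Section 4.2 of [1] links them by identifying the adaptive kernel with a fixed-width Gaussian on a Nash embedding of the features. Nash's theorem preserves lengths of curves but not chords, so this identification is a local approximation. We ask when *any* embedding makes it exact, and what the bound optimizer must pay when none does.

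### 1.1. Adaptive kernels

Throughout, $U\subseteq\mathbb R^d$ is connected and open. A bandwidth is a continuous field $\Sigma(x)$ of positive definite matrices on $U$, or a continuous function $\sigma(x)>0$, corresponding to $\Sigma=\sigma^2 I$. The adaptive affinity of [1] is
$$b(x,y)=\exp\big(-\tfrac12(x-y)^T\Sigma(x)^{-1}(x-y)\big).$$
It is not symmetric. We study three symmetric kernels:
$$k_{av}(x,y)=\tfrac12\big(b(x,y)+b(y,x)\big),\qquad k_{gm}(x,y)=\sqrt{b(x,y)\,b(y,x)},\tag{1}$$
$$k_{st}(x,y)=\exp\Big(-\frac{\|x-y\|^2}{2\sigma(x)\sigma(y)}\Big).\tag{2}$$
The average association energy of [1] depends on $b$ only through $k_{av}$. Kernel (2) is the *self-tuning* kernel of Zelnik-Manor and Perona [3].

A Hermitian kernel is *conditionally positive definite* (c.p.d.) if $\sum c_i\bar c_jk(x_i,x_j)\ge0$ for all finite sets of points and all coefficients with $\sum c_i=0$. This is weaker than being positive semi-definite (p.s.d.), and it is the condition relevant to K-means [5].

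| kernel | c.p.d. on $U$ exactly when | densities equalized in that case |
|---|---|---|
| $k_{av}$, $k_{gm}$ | $\Sigma$ is constant | uniform |
| $k_{st}$ | $\sigma$ is constant, or $\sigma=a(\Vert x-x_0\Vert^2+r^2)$ | uniform, or $\propto(\Vert x-x_0\Vert^2+r^2)^{-d}$ |

*Table 1: Valid continuous bandwidths (Theorems 1 and 2). The last column refers to the rule $\sigma\propto\rho^{-1/d}$.*

### 1.2. Previous work on valid adaptive kernels

**Non-stationary covariances:** It is well known that substituting a variable width into a Gaussian can destroy positive definiteness. Gibbs [6] and Paciorek and Schervish [7] construct valid modifications. Sampson and Guttorp [8] obtain valid kernels by deforming the feature space. We know of no earlier characterization of the bandwidths for which (1) or (2) is valid, and no sharp estimate of the required shift.

**Geodesic kernels:** The follow-up [2] to [1] develops density equalization for geodesic kernels, and views the self-tuning rule as an approximation to them. Using Schoenberg's theorem [9], Feragen, Lauze and Hauberg [10] show that a geodesic Gaussian that is p.s.d. at *all* scales forces flatness. Single-scale obstructions are known for non-simply-connected closed manifolds [11] and for symmetric spaces [12]. Kernels (1) and (2) do not involve geodesic distance, so these results do not apply. We assume validity at one scale only, which also rules out Schoenberg's argument.

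**Diagonal shifts:** Roth et al. [4] make any finite affinity matrix p.s.d. by adding $\lambda I$, and [1] adopts this device. Our bounds concern the size of $\lambda$.

**Analytic tools:** That positivity can force analytic continuation is a theme of Loewner's theory [13]. That an analytic set with many finite fibers has finitely many sheets is classical in several complex variables, see [14]. Our proof combines these ideas with the Lelong–Stoll theorem on zero sets of finite order [15].

### 1.3. Summary of contributions

We classify the valid continuous bandwidths for (1) and (2), see Table 1. Each valid case is exactly a fixed-width Gaussian after an affine or Möbius map. In the other cases no p.s.d. kernel, on any embedding, reproduces the affinities.

We then show that an invalid kernel forces a shift linear in the sample size. This holds even if we only ask that the kernel bound be correct on binary labelings. For $k_{av}$ with a scalar bandwidth we give a small-bandwidth lower bound on the shift and an example attaining it.

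The classification concerns kernels on an open set. A particular finite affinity matrix may still be p.s.d. We do not treat the 0–1 nearest-neighbor kernel of [1], and we give no explicit rate for $k_{gm}$ or $k_{st}$.

## 2. Kernel Bound and Diagonal Shift

Consider features $I_1,\dots,I_N$ with kernel matrix $\mathcal K=[k(I_p,I_q)]$. For a segment $S$ let $u_S=\mathbf 1_S/|S|$. The two-label clustering energy is
$$E(S)=-\sum_{R\in\{S,\bar S\}}|R|\,u_R^T\mathcal Ku_R .$$
Expanding the auxiliary function $A_t$ of [1, Proposition 1] at the current segment $S_t$ gives
$$A_t(S)-E(S)=|S|\,(u_S-u_{S_t})^T\mathcal K(u_S-u_{S_t})+|\bar S|\,(u_{\bar S}-u_{\bar S_t})^T\mathcal K(u_{\bar S}-u_{\bar S_t}).\tag{3}$$
An MRF term added to both $A_t$ and $E$ does not change this gap.

**Definition 1.** The *necessary shift* $\lambda_N$ is the least $\lambda\ge0$ such that (3), with $\mathcal K+\lambda I$ in place of $\mathcal K$, is non-negative for all non-empty proper subsets $S$ and $S_t$.

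A c.p.d. kernel has $\lambda_N=0$. Any shift making $\mathcal K+\lambda I$ p.s.d. is at least $\lambda_N$.

For a probability measure $\mu$ put $Q(f)=\iint k(x,y)f(x)f(y)\,d\mu(x)\,d\mu(y)$ and
$$\nu_\infty=\sup\Big\{-Q(f):|f|\le1,\ \int f\,d\mu=0\Big\},\qquad \nu_2=\sup\Big\{-Q(f):\int f^2d\mu\le1\Big\}.$$

**Proposition 1.** *Let the features be independent samples from a compactly supported $\mu$, and let $k$ be continuous and symmetric. Almost surely,*
$$\nu_\infty\le\liminf_{N\to\infty}\lambda_N/N\le\limsup_{N\to\infty}\lambda_N/N\le\nu_2 .$$
*If $k$ is not c.p.d. on the support of $\mu$, then $\nu_\infty>0$.*

*Proof.* See Appendix A.

The shift changes $E$ only by a constant, but it does affect the optimizer. It charges $\lambda(1/|S_t|+1/|\bar S_t|)\ge4\lambda/N$ in $A_t$ for each relabeled pixel. A linear shift therefore adds a resistance to every move that does not vanish as the image grows.

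## 3. Valid Adaptive Bandwidths

### 3.1. Extension to complex features

Treat the bandwidth as an extra coordinate of the feature. In one dimension, our kernels are then restrictions to a graph $\{(x,\alpha(x))\}$ of the entire functions
$$K\big((x,a),(y,a')\big)=\tfrac12\big(e^{-a(x-y)^2}+e^{-a'(x-y)^2}\big),\qquad e^{-(a+a')(x-y)^2/2},\qquad e^{-aa'(x-y)^2}.\tag{4}$$
Here $\alpha=1/(2\sigma^2)$ for $k_{av}$ and $k_{gm}$, and $\alpha=1/(\sqrt2\sigma)$ for $k_{st}$.

All three functions equal 1 when $x=y$, whatever the two bandwidths are. So two points with the same real location are at kernel distance zero. We show that positivity spreads from the graph to a complex analytic set, and that this set can have only one point over each real location. This forces strong regularity on $\alpha$.

**Lemma 1.** *Let $K$ be entire on $\mathbb C^2\times\mathbb C^2$, symmetric, real at real points, and bounded by $C\exp(C(|\zeta|+|\omega|)^4)$. Suppose $K$ is c.p.d. on a non-empty set $X\subseteq\mathbb R^2$. Then $K(\zeta,\bar\omega)$ is c.p.d. on a set $\Gamma\supseteq X$ that is the common zero set in $\mathbb C^2$ of a family of entire functions of finite order.*

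**Lemma 2.** *Let $K$ be one of the functions (4), and let $\alpha>0$ be continuous on an open interval $J$. Suppose $k(x,y)=K((x,\alpha(x)),(y,\alpha(y)))$ is c.p.d. on $J$. Then $\alpha$ extends to a meromorphic function on $\mathbb C$, and the extended kernel $k(z,\bar z')$ is c.p.d. away from its poles.*

*Proof.* See Appendix B for both lemmas.

### 3.2. Classification

**Theorem 1. (Self-tuning kernel)** *For a continuous $\sigma>0$ on $U$, the following are equivalent.*

1. *$k_{st}$ is c.p.d. on $U$.*
2. *$\sigma$ is constant, or $\sigma(x)=a(\|x-x_0\|^2+r^2)$ for some $a>0$, $r\ge0$ and $x_0\in\mathbb R^d$.*
3. *$k_{st}(x,y)=\exp(-\|Tx-Ty\|^2/2)$ for some map $T$ from $U$ into a Hilbert space.*

**Theorem 2. (Symmetrized kernels)** *For a continuous positive definite field $\Sigma$ on $U$, each of $k_{av}$ and $k_{gm}$ is c.p.d. on $U$ if and only if $\Sigma$ is constant.*

*Proof.* See Appendix C for both theorems.

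Under the rule $\sigma\propto\rho^{-1/d}$, the non-constant bandwidths with $r>0$ correspond to isotropic Student densities with $d$ degrees of freedom. The embedding in this case is a stereographic projection onto a sphere. Theorems 1 and 2 and Proposition 1 give the following.

**Corollary 1.** *Take one of the kernels (1), (2) and independent samples from a measure $\mu$ with compact support in $U$. Suppose the support contains an open ball on which the bandwidth is not of the form listed in Table 1. Then there is $c>0$ such that, almost surely, $\lambda_N\ge cN$ for all large $N$.*

The corollary also holds for estimated bandwidths that converge uniformly to the given one. Such estimates change the kernel entries by $o(1)$, and hence the lower bound in Appendix A by $o(N)$.

The obstruction suggests what a valid adaptive kernel should do. The kernel of [6, 7],
$$\Big(\frac{2\sigma(x)\sigma(y)}{\sigma(x)^2+\sigma(y)^2}\Big)^{d/2}\exp\Big(-\frac{\|x-y\|^2}{\sigma(x)^2+\sigma(y)^2}\Big),$$
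is p.s.d. for every $\sigma$. Unlike (4), it separates two points that have the same location and different widths.

## 4. Small Bandwidth Case

Now use $k_{av}$ with scalar width $h\sigma(x)$. The kernel looks more and more like a stationary Gaussian as $h\to0$, so the necessary shift should decay. The next theorem limits how fast.

**Theorem 3. (Size of the shift)** *Consider $k_{av}$ with width $h\sigma(x)$ and independent samples from $\mu$.*

*(a) Let $\mu$ have compact support in $U$ and a density that is bounded below by a positive constant near $x_0$. Let $\sigma$ be differentiable at $x_0$, with $g=\|\nabla\sigma(x_0)\|>0$. Then, almost surely for each $h$,*
$$\liminf_{N\to\infty}\frac{\lambda_N}{N}\ \ge\ \exp\Big(-\big(\tfrac12+o(1)\big)\Big(\frac{\pi}{gh}\Big)^{2/3}\Big),$$
*where $o(1)$ is deterministic and tends to zero with $h$.*

*(b) Let $d=1$, $\sigma(x)=x$, and let $\mu$ have density $1/(x\ln2)$ on $[1,2]$. Then both $\liminf\lambda_N/N$ and $\limsup\lambda_N/N$ are $\exp\big(-(\frac12+o(1))(\pi/h)^{2/3}\big)$. Thus neither the exponent nor the constant in (a) can be improved in general.*

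*Proof.* See Appendix D.

The bandwidth in (b) is exactly the one that equalizes $\mu$. The exponent $2/3$ has a simple source. A wave of frequency $\eta/(h\sigma)$ is damped by $e^{-\eta^2/2}$, and the varying width rotates its phase by $gh\eta^3/2$. The quadratic form turns negative once this rotation exceeds $\pi/2$.

## APPENDIX A (proof of Proposition 1)

**Lower bound:** Fix $f$ with $|f|\le1$, $\int f\,d\mu=0$ and $Q(f)<0$. Independently for each $p$, let $c_p=\operatorname{sign}f(I_p)$ with probability $|f(I_p)|$, and $c_p=0$ otherwise. The strong law for bounded U-statistics gives
$$\sum_pc_p=o(N),\qquad c^T\mathcal Kc=N^2(Q(f)+o(1)).$$
Set $o(N)$ entries to zero so that $\sum c_p=0$. The second estimate is unchanged.

For large $N$, the sets $S=\{p:c_p=1\}$ and $S_t=\{p:c_p=-1\}$ have the same size $n\ge1$. With shift $\lambda$, the gap (3) equals
$$\Big(\frac1n+\frac1{N-n}\Big)\big(c^T\mathcal Kc+\lambda\|c\|^2\big).$$
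Since $\|c\|^2\le N$, we get $\lambda_N\ge N(-Q(f)-o(1))$. Apply this to a sequence of functions approaching $\nu_\infty$.

**Positivity:** Suppose $\sum c_ic_jk(x_i,x_j)<0$ with $\sum c_i=0$ and all $x_i$ in the support. Take a small multiple of $f=\sum c_i\mathbf 1_{B_i}/\mu(B_i)$, where $B_i$ is a small ball around $x_i$. Continuity of $k$ gives $Q(f)<0$.

**Upper bound:** By (3), $\lambda_N$ is at most the negative part of the least eigenvalue of $\mathcal K$. After division by $N$, that quantity converges to $\nu_2$. This is standard [16], and the argument is short. Approximate $k$ within $\varepsilon$ by a symmetric kernel with constant values $k_{ij}$ on products of finitely many cells. Both quantities change by at most $\varepsilon$. For the step kernel, each is the negative part of the least eigenvalue of $[\sqrt{m_i}\,k_{ij}\sqrt{m_j}]$, where $m_i$ are the empirical or the true cell masses. The law of large numbers completes the proof. ∎

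## APPENDIX B (proofs of Lemmas 1 and 2)

A Hermitian c.p.d. kernel $\kappa$ defines a non-negative form on zero-sum combinations of points. The Cauchy–Schwarz inequality for this form gives
$$\kappa(\zeta,\zeta)+\kappa(\omega,\omega)=2\operatorname{Re}\kappa(\zeta,\omega)\ \Longrightarrow\ \kappa(\zeta,\theta)-\kappa(\omega,\theta)\text{ does not depend on }\theta.\tag{B-1}$$

**Proof of Lemma 1:** Write $K(\zeta,\omega)=\sum K_{mn}\zeta^m\omega^n$ with $m,n\in\mathbb N^2$, and put $\ell=|m|+|n|$. Cauchy's estimate at radius $\ell^{1/4}$ gives $|K_{mn}|\le C_1^{\ell}\ell^{-\ell/4}$ for $\ell\ge1$. Hence the real symmetric matrix
$$M_{mn}=K_{mn}\,(|m|!\,|n|!)^{1/5}$$
is square summable. It defines a bounded Hermitian form $[\xi,\xi']=\sum M_{mn}\xi_m\bar\xi'_n$ on $\ell^2(\mathbb N^2)$. The vectors
$$e(\zeta)=\big(\zeta^m/(|m|!)^{1/5}\big)_{m\in\mathbb N^2}$$
satisfy $\|e(\zeta)\|\le C_2\exp(C_2|\zeta|^5)$ and $[e(\zeta),e(\omega)]=K(\zeta,\bar\omega)$.

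Let $V$ be the closed span of $e(X)$, and define
$$\Gamma=\{\zeta\in\mathbb C^2:e(\zeta)\in V\}.$$
This is the common zero set of the functions $\zeta\mapsto\langle e(\zeta),\xi\rangle$ with $\xi\perp V$. They are entire of order at most 5.

The coordinate of $e(\zeta)$ with index $m=0$ always equals 1. So $V_0=\{\xi\in V:\xi_0=0\}$ is the closure of the zero-sum combinations of vectors in $e(X)$. The form is non-negative on these combinations by hypothesis, and on $V_0$ by continuity. Every zero-sum combination of vectors in $e(\Gamma)$ lies in $V_0$. ∎

We use the following form of the Lelong–Stoll theorem [15, Chapter 3]. *If $F\not\equiv0$ is entire of finite order on $\mathbb C^2$, then any union of irreducible components of $\{F=0\}$ is the zero set of an entire function of finite order.*

**Proof of Lemma 2:** Put $\zeta(x)=(x,\alpha(x))$ and apply Lemma 1 to $X=\zeta(J)$.

*Step 1: $\Gamma$ has exactly one point over each $x\in J$.* Suppose $(x,a)\in\Gamma$ with $a\in\mathbb C$. Since $x$ is real, the Hermitian kernel equals 1 on all pairs formed from $(x,a)$ and $\zeta(x)$. By (B-1),
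$$K((x,a),\zeta(y))-K(\zeta(x),\zeta(y))$$
does not depend on $y\in J$. It vanishes at $y=x$, so it vanishes identically. For the three functions in (4), this says that $(a-\alpha(x))(x-y)^2$, multiplied by $1$, $\frac12$ or $\alpha(y)$ respectively, lies in $2\pi i\mathbb Z$. Taking $y\ne x$ close to $x$ gives $a=\alpha(x)$.

*Step 2: $\alpha$ is meromorphic.* By Step 1, $\Gamma\neq\mathbb C^2$. It is therefore the union of a discrete set and a set $\Gamma_1$ of pure dimension one, and it lies in the zero set of a non-zero entire function of finite order. By the Lelong–Stoll theorem, $\Gamma_1=\{G=0\}$ for an entire function $G$ of some finite order $\gamma$.

For all $x\in J$ outside a countable set, $\zeta(x)\in\Gamma_1$. For such $x$, the function $G(x,\cdot)$ has order at most $\gamma$, and its only zero is $\alpha(x)$. Hadamard's factorization gives
$$G(x,a)=(a-\alpha(x))^{m(x)}e^{P_x(a)},\qquad m(x)\ge1,\quad\deg P_x\le\gamma.$$
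In particular $G(x,0)\ne0$. So for each $j\ge1$,
$$L_j(z)=\partial_a^{\,j-1}\big(\partial_aG/G\big)(z,0)$$
is meromorphic on $\mathbb C$. For $j>\gamma$ and $x$ as above, $L_j(x)=-m(x)(j-1)!\,\alpha(x)^{-j}$. Therefore
$$\alpha(x)=jL_j(x)/L_{j+1}(x)$$
on a dense subset of $J$, and on all of $J$ by continuity. This is the required extension.

*Step 3: the complex graph lies in $\Gamma$.* If $F$ belongs to the family defining $\Gamma$, then $F(z,\alpha(z))$ vanishes on $J$. It thus vanishes on the connected complement of the poles. Finally $\overline{\alpha(z)}=\alpha(\bar z)$, so the kernel of Lemma 1 restricts to $k(z,\bar z')$ on this graph. ∎

## APPENDIX C (proofs of Theorems 1 and 2)

**Proof of Theorem 1:** The implication (3)⇒(1) is standard.

For (2)⇒(3), take $Tx=x/\sigma$ if $\sigma$ is constant. Otherwise take $Tx=(x-x_0,\,r)/\sigma(x)\in\mathbb R^{d+1}$. The inversion identity
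$$\Big\|\frac{p}{\|p\|^2}-\frac{q}{\|q\|^2}\Big\|^2=\frac{\|p-q\|^2}{\|p\|^2\|q\|^2}\tag{C-1}$$
gives $\|Tx-Ty\|^2=\|x-y\|^2/(\sigma(x)\sigma(y))$.

It remains to prove (1)⇒(2). By (C-1), the bandwidth
$$\sigma^*(x)=\|x\|^2\,\sigma(x/\|x\|^2)$$
defines the same kernel on the inverted domain. So condition (1) is preserved by inversions, as well as by translations.

*One dimension.* By Lemma 2, $\alpha=1/(\sqrt2\sigma)$ extends meromorphically from an interval $J$. Suppose $\alpha(z_0)=0$. Then $k(z_0,\cdot)\equiv1$. Apply (B-1) to $z_0$ and a point $x\in J$. It says that $1-k(x,y)$ does not depend on $y\in J$, which is false. Hence $\alpha$ has no zeros, and $\sigma$ extends to an entire function.

The same holds for $\sigma^*$ on the inverse of a subinterval avoiding 0. Thus $z^2\sigma(1/z)$ is bounded near 0, and $\sigma$ is a polynomial of degree at most 2.

Let $x\ne y$ be any real points where this polynomial is non-zero. Lemma 2 gives $2-2k(x,y)\ge0$, that is, $\sigma(x)\sigma(y)>0$. So the polynomial is non-negative on all of $\mathbb R$.

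*General dimension.* Fix a small open cube in $U$, translated away from the origin. On every segment in the cube, $\sigma$ agrees with a polynomial of degree at most 2 that is non-negative on the whole line. Interpolation along the coordinate axes shows that $\sigma$ is a polynomial on the cube, and its degree on lines bounds its total degree. Thus
$$\sigma(x)=x^TAx+\beta^Tx+c.$$
This polynomial is non-negative on $\mathbb R^d$, since every point lies on a line meeting the cube.

The same argument shows that
$$\sigma^*(x)=\frac{x^TAx}{\|x\|^2}+\beta^Tx+c\|x\|^2$$
is a polynomial on some open set. Its first term is homogeneous of degree zero, so it is constant, and $A=aI$. Non-negativity now gives the forms in (2). Since $U$ is connected, the same polynomial works throughout. ∎

**Proof of Theorem 2:** A constant $\Sigma$ gives an ordinary Gaussian. Conversely, assume that the kernel is c.p.d. Put $A=\Sigma^{-1}/2$ and work in a ball contained in $U$.

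*Lines.* On a segment $x+tv$, the kernel has one of the first two forms in (4), with $\alpha(t)=v^TA(x+tv)v$. Apply Lemma 2 to the pair $z,\bar z$. Since $k(z,z)=1$, it gives $k(z,\bar z)\ge1$. With $y=\operatorname{Im}z$, this reads
$$\operatorname{Re}e^{4\alpha(z)y^2}\ge1\quad\text{for }k_{av},\qquad e^{4y^2\operatorname{Re}\alpha(z)}\ge1\quad\text{for }k_{gm}.$$
In both cases $\operatorname{Re}\alpha\ge0$ away from the real axis and the poles. So $1/(1+\alpha)$ is a bounded entire function, and $\alpha$ is constant. We have shown that
$$v^TA(x+tv)v=v^TA(x)v.\tag{C-2}$$
This proves the theorem for $d=1$ and for scalar bandwidths.

*Planes.* Restrict to a two-dimensional affine section of the ball, with coordinates in $\mathbb R^2$. By (C-2), both kernels equal $e^{-P}$, where
$$P(x,y)=(x-y)^TA(x)(x-y)=(x-y)^TA(y)(x-y).$$
This function is quadratic in each argument. By interpolation it is a polynomial, and $A=\frac12\nabla_y^2P$ is a polynomial of degree at most 2.

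Split $A=A_0+A_1+A_2$ into homogeneous parts. Each part satisfies (C-2). Hence $v^TA_j(x)v=c_j(v)(x\wedge v)^j$, where $x\wedge v=x_1v_2-x_2v_1$. Evaluating at the two basis vectors shows that $c_j(v)v_1^j$ and $c_j(v)v_2^j$ are polynomials. So $c_j$ is a homogeneous polynomial of degree $2-j$, and
$$P(x,y)=(y-x)^TA_0(y-x)+c_1(y-x)\,(x\wedge y)+c_2\,(x\wedge y)^2 .$$

Apply Lemma 1 to $K=e^{-P}$. An entire function vanishing on an open subset of $\mathbb R^2$ is zero, so $\Gamma=\mathbb C^2$. Real pairs of points give $P\ge0$ on $\mathbb R^2\times\mathbb R^2$, and hence $c_2\ge0$.

Now take $z=(R,0)$ and $z'=(0,iR)$ with $R\to\infty$. On each of the pairs $(z,\bar z)$, $(z',\bar z')$, $(z,0)$ and $(\bar z',0)$, the wedge product vanishes and $P=O(R^2)$. Apply Cauchy–Schwarz to the two zero-sum combinations "$z$ minus $0$" and "$z'$ minus $0$". It gives $|K(z,\bar z')|\le e^{O(R^2)}$. Direct evaluation gives
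$$|K(z,\bar z')|=e^{c_2R^4+O(R^3)}.$$
Therefore $c_2=0$. The leading part of the non-negative polynomial $P$ cannot be a non-zero cubic form, so $c_1=0$ as well.

Thus $v^TA(x)v$ is constant on every planar section parallel to $v$. Any two points of the ball lie in such a section. So $A$ is constant on the ball, and hence on $U$. ∎

## APPENDIX D (proof of Theorem 3)

**Part (a):** By Proposition 1 it suffices to bound $\nu_\infty$ from below. After a similarity of the feature space, assume $x_0=0$, $\sigma(0)=1$ and $\nabla\sigma(0)=ge_1$. Fix a ball $B$ around 0 on which the density satisfies $\rho\ge\rho_0>0$, and on which $\frac12\le\sigma\le2$ and $|\sigma(x)-1|\le C\|x\|$.

Fix $\theta$ with $\pi<g\theta^3<3\pi$. Put $\delta=h^{2/3}$ and
$$f(x)=\exp\Big(\frac{i\theta x_1}{\delta^2}-\frac{\|x\|^2}{2\delta^2}\Big).$$
For $x=\delta u\in B$, let $w=\sigma(x)^2/(1+\delta\sigma(x)^2)$. The width of $b(x,\cdot)$ depends only on $x$, so the following Gaussian integral is exact:
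$$\overline{f(x)}\int_{\mathbb R^d}b(x,y)f(y)\,dy=(2\pi h^2w)^{d/2}\exp\Big(-\big(1-\tfrac{\delta w}2\big)\|u\|^2-i\theta wu_1-\frac{\theta^2w}{2\delta}\Big).\tag{D-1}$$
For fixed $u$ we have $w=1+\delta(2gu_1-1)+o(\delta)$. Throughout $B$ we have $\delta w<1$ and $|w-1|\le C\delta(1+\|u\|)$. After removing the factor $e^{-\theta^2/2\delta}$, the exponential in (D-1) is therefore dominated by $Ce^{-\|u\|^2/2+C\|u\|}$. By dominated convergence, the integral of (D-1) over $B$ is
$$(2\pi)^{d/2}h^d\delta^de^{-\theta^2/2\delta}\Big(\int_{\mathbb R^d}e^{-\|u\|^2-(g\theta^2+i\theta)u_1+\theta^2/2}\,du+o(1)\Big).$$
The inner integral equals $C_\theta e^{ig\theta^3/2}$ with $C_\theta>0$. Its real part is negative by the choice of $\theta$.

Restricting $y$ to $B$ changes the result by $O(e^{-c/\delta^2})$. Also $\int_Bf=O(e^{-c/\delta^2})$, because $\int_{\mathbb R^d}f=(2\pi\delta^2)^{d/2}e^{-\theta^2/2\delta^2}$. Subtracting from $f$ its mean over $B$ thus causes another error of this size. Both errors are negligible compared with $h^d\delta^de^{-\theta^2/2\delta}$.

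The real part of $\iint\overline{f(x)}\,b(x,y)f(y)$ is the sum of the quadratic forms of $k_{av}$ at $\operatorname{Re}f$ and at $\operatorname{Im}f$. So for small $h$ there is a real function $\varphi$ on $B$ with $|\varphi|\le2$, $\int_B\varphi=0$ and
$$\iint_{B\times B}k_{av}(x,y)\varphi(x)\varphi(y)\,dx\,dy\le-c\,h^d\delta^de^{-\theta^2/2\delta}.$$
The function $\rho_0\varphi\mathbf 1_B/(2\rho)$ is admissible for $\nu_\infty$. Hence $\liminf_{h\to0}\delta\ln\nu_\infty\ge-\theta^2/2$. Let $\theta$ decrease to $(\pi/g)^{1/3}$.

**Part (b):** The lower bound is part (a) with $g=1$, so it remains to bound $\nu_2$. Here $b(x,y)=\beta(\ln y-\ln x)$, where
$$\beta(t)=\exp\big(-(e^t-1)^2/2h^2\big),$$
and only $|t|\le\ln2$ occurs. The measure $\mu$ is uniform in $\ln x$. By Plancherel's theorem,
$$\nu_2\le\frac1{\ln2}\,\sup_{\tau\ge0}\big(-\operatorname{Re}\hat\beta(\tau)\big)_+,\qquad\hat\beta(\tau)=\int_{-1}^1\beta(t)e^{i\tau t}dt.\tag{D-2}$$

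Fix $\theta>0$ with $\theta^3<\pi$. Put $\eta=h\tau$, $\eta_1=\theta h^{-1/3}$ and $\tilde\eta=\min(\eta,\eta_1)$. Move the contour to $t=h(v+i\tilde\eta)$ with $|v|\le1/h$. The two vertical sides contribute $O(e^{-c/h^2})$, uniformly in $\tau$.

For real $|s|\le1$ and small real $y$,
$$\operatorname{Re}(e^{s+iy}-1)^2=(e^s-1)^2-y^2+O(|s|y^2+y^4).$$
Since $h\tilde\eta^2\to0$, on the new contour we get
$$|\beta(t)e^{i\tau t}|\le C\exp\big(\tilde\eta^2/2-\eta\tilde\eta-cv^2+|v|\big).\tag{D-3}$$
For $\eta\ge\eta_1$, this gives $|\hat\beta(\tau)|\le Che^{-\eta_1^2/2}$.

For $\eta\le\eta_1$, use $(e^t-1)^2=t^2+t^3+O(t^4)$. For bounded $v$, the exponent of $\beta(t)e^{i\tau t}$ is
$$-\frac{v^2}2-\frac{\eta^2}2+\frac{ih\eta^3}2+o(1),$$
uniformly in $\eta$. Together with (D-3), this yields
$$\hat\beta(\tau)=\sqrt{2\pi}\,h\,e^{-\eta^2/2}\big(e^{ih\eta^3/2}+o(1)\big).$$
The phase lies in $[0,\theta^3/2]\subset[0,\pi/2)$, so the real part is positive for small $h$.

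Now (D-2) gives $\nu_2\le Ch\exp(-\theta^2/2h^{2/3})$. Let $\theta$ increase to $\pi^{1/3}$ and apply Proposition 1. ∎
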